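# Nonparametric Active Learning under Averaged Smoothness: The Minimax Exponent in Euclidean Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** The $k$-nearest neighbor rule needs only that the regression function be close to its average over each ball, with error of order (mass of the ball)$^{\beta/d}$. We determine the minimax exponent of active classification in $\mathbb R^d$ under this condition and Tsybakov's noise condition with exponent $\gamma$, for $\beta\le1$, $\beta\gamma<d$, and class constants that are not too small. The marginal need only satisfy polynomial upper bounds on its small-ball and tail probabilities. With $n$ labels, the optimal excess risk is $n^{-\theta+o(1)}$, where

$$\theta=\frac{\beta(1+\gamma)}{2\beta+d-\gamma\min\{\beta,\,d/(d-1+\gamma)\}}.$$

The known active rate for Hölder functions thus persists up to a sharp threshold. Beyond it a slower rate takes over, which is still polynomially faster than passive learning. One algorithm attains the exponent from a pool of polynomial size, without knowing the parameters.

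**AMS 2000 subject classifications:** Primary 62L05, 62H30; secondary 62G08, 68Q32.

**Keywords and phrases:** active learning, nearest neighbors, mean value property, Tsybakov noise, minimax rates, adaptation.

## 1. Introduction

An active learner sees a large pool of unlabeled points and chooses, one at a time, $n$ of them to be labeled. The value of this choice is well understood when the regression function $\eta$ on $\mathbb R^d$ is Hölder of order $\beta\le1$ and the marginal density is bounded below on a regular support. With noise exponent $\gamma\le d/\beta$, random labels give excess risk $n^{-\beta(1+\gamma)/(2\beta+d)}$ [2]. Active learning replaces $d$ by $d-\beta\gamma$, up to logarithms [8, 10, 11]. The reason is that a point where $|\eta|$ is small has a neighborhood where $|\eta|$ is small, and the noise condition permits few such neighborhoods.

Passive learning needs much less. The $k$-nearest neighbor rule attains the same passive rate whenever $\eta(x)$ is close to the *average* of $\eta$ over balls of small *probability* around $x$ [4, 7]. The density may vanish, and the support may be irregular or unbounded. Hanneke [8, Section 3] left open the extension of his active learning analysis to this condition.

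The obstacle is cancellation. A ball around a hard point may consist almost entirely of easy points of both classes, balanced so that the average is nearly zero. The noise condition does not directly limit the number of such balls.

We show that in Euclidean space cancellation can occur only in few places. Where $\eta$ oscillates much more than the local mass would suggest, it nearly has the mean value property, and so is close to a polynomial. The troublesome balls then lie near an algebraic hypersurface at most scales. This gives a counting bound valid for every marginal, and from it an upper bound on the risk. A layered distribution with a logistic regression function shows that the resulting exponent is optimal in the range stated in the abstract.

## 2. Main Results

Let $P$ be a distribution on $\mathbb R^d\times\{-1,1\}$. Let $\mu$ be its marginal on $\mathbb R^d$, let $S$ be the support of $\mu$, and let $\eta:\mathbb R^d\to[-1,1]$ be a version of $\mathbb E[Y\mid X=\cdot\,]$. The excess risk of a classifier $f$ is

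$$\mathcal E(f;P)=\int|\eta|\,\mathbb 1[f\ne\operatorname{sign}\eta]\,d\mu .$$

An active learning algorithm, possibly randomized, sees the covariates of $u$ independent draws from $P$. It requests at most $n$ of their labels sequentially and returns a classifier $\hat f$. Each draw has only one label. For a family $\mathcal P$, let $\mathcal R_n(\mathcal P)$ be the infimum, over $u$ and over algorithms, of $\sup_{P\in\mathcal P}\mathbb E\,\mathcal E(\hat f;P)$.

Write $B(x,s)$ for the closed Euclidean ball, and $\bar\eta(x,s)$ for the $\mu$-average of $\eta$ over it.

**Averaged smoothness assumption** For all $x\in S$ and $s>0$,

$$|\bar\eta(x,s)-\eta(x)|\le L\,\mu(B(x,s))^{\beta/d}.\tag{1}$$

Chaudhuri and Dasgupta [4] put the open ball on the right. Their version implies (1), and all our lower bound constructions satisfy it as well, since their marginals give no mass to spheres.

**Tsybakov's noise assumption** For all $t>0$,

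$$\mu(|\eta|\le t)\le Kt^\gamma.\tag{2}$$

In the notation of [8], $\gamma=\alpha/(1-\alpha)$.

**Polynomial spread assumption** For all $x\in\mathbb R^d$ and $s>0$,

$$\mu(B(x,s))\le Ms^{\sigma},\qquad \mu(\mathbb R^d\setminus B(0,s))\le Ms^{-\sigma}.\tag{3}$$

Every bounded density with a finite moment of some positive order satisfies (3) for some $M$ and $\sigma$. So do many singular measures. No lower bound on the mass of a ball and no doubling property is required.

For $\xi=(\beta,\gamma,\sigma,L,K,M)$ with $\beta,\gamma>0$, $\sigma\in(0,1]$ and $L,K,M\ge1$, let $\mathcal P(\xi)$ be the set of distributions satisfying (1)–(3). Define

$$\beta_*=\frac d{d-1+\gamma},\qquad \theta=\frac{\beta(1+\gamma)}{2\beta+d-\gamma\min\{\beta,\beta_*\}}.$$

**Theorem 1.** *Suppose $\beta\le1$, $\beta\gamma<d$, $L\ge5d$, $K\ge2$ and $M\ge4\sqrt d$. Then*

$$\mathcal R_n(\mathcal P(\xi))=n^{-\theta+o(1)}.$$

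*If $\beta<\beta_*$, the factor $n^{o(1)}$ lies between a positive constant and a power of $\ln n$. If $d\ge3$ or $\beta\le\beta_*$, the same conclusions hold for the subfamily whose marginals have a density bounded by $1$ and supported in $[0,4]^d$.*

On these families every passive learner has worst-case risk at least of order $n^{-\beta(1+\gamma)/(2\beta+d)}$ (Section 6.1). Active learning therefore gives a polynomial gain throughout the range of the theorem.

The new regime is $d/\beta-(d-1)<\gamma<d/\beta$, which is nonempty whenever $d\ge2$. For example, take $d=3$, $\beta=1$ and $\gamma=2$. The passive exponent is $3/5$, the active exponent for Hölder functions is $1$, and $\theta=6/7$.

The upper bound, Theorem 2 below, holds for all $\beta,\gamma>0$. Theorem 7 shows that $d$ may be replaced by the dimension of a closed semialgebraic set containing the support. We do not prove optimality when $\beta>1$ or $\beta\gamma\ge d$, and we do not optimize the size of the pool.

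## 3. Relation to Prior Work

For Hölder functions, the active rate and its lower bound are due to Minsker [11], whose upper bound needed an additional condition on $\eta$. Hanneke [8] and Locatelli, Carpentier and Kpotufe [10] removed that condition. The latter authors also treat higher smoothness and adaptation. They allow unrestricted marginals as well, for Hölder functions that can be queried anywhere. The transition they find at $\beta=1$ is different from ours, which occurs at $\beta_*<1$ when $\gamma>1$.

Averaged smoothness goes back to Györfi [7]. Chaudhuri and Dasgupta [4] state the pointwise condition

$$|\eta(z)-\eta(x)|\le L\,\mu\big(\{y:|y-x|<|z-x|\}\big)^{\beta/d},\tag{4}$$

and observe that their passive analysis uses only its averaged form. Ndjia Njike and Siebert [12] obtain the Hölder active rate under (4) and a doubling assumption, and study adaptation in [13]. Condition (4) excludes cancellation. Theorem 1 and the remark at the end of Section 5.2 show that (1) and (4) lead to different active rates when $\beta>\beta_*$.

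Other guarantees for active neighbor-based methods appear in [6, 9, 14]. In particular, Dasgupta and Freund [6] bound the label cost through the mass of an enlarged decision boundary. In their application to Tsybakov noise, pointwise smoothness controls that mass.

Several of our tools are borrowed. Seeds, local groups of labels and cut-offs come from [8]. The priority rule used for adaptation comes from [10]. Shared randomness for overlapping neighborhoods appears in [6]. Regularity of functions with an exact mean value property is classical; see [3] for weighted measures and [1] for metric measure spaces. Sorting points by their pattern of good and bad scales follows Cheeger and Naber [5]. Our lower bounds use Assouad's method, and perturbations along a hyperplane are used in [10]. The main new ingredients are Proposition 4 and the construction in Section 6.2.

## 4. Active Learning with Shared Pockets

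Split the pool into three parts of size $N=\lfloor u/3\rfloor$. The points $U_1,\dots,U_N$ are used to measure distances. The points $Z_1,\dots,Z_N$ are *seeds*. Labels are requested only from the third part, $(X_i,Y_i)_{i\le N}$. Draw independent standard exponential variables $E_1,\dots,E_N$.

Let $\ell=\lceil\log_2N\rceil$. The algorithm tries the *guesses* $g\in\{1/\ell,2/\ell,\dots,\ell\}$ for the value of $d/\beta$. For each guess it runs through the *tiers* $j=1,\dots,\ell$, with

$$t_j=2^{-j},\qquad m_{g,j}=(t_j/\ell)^g,\qquad k_j=150\,\ell\,4^j .$$

### 4.1. The Pocket Subroutine

Under (1), nearby points need not have similar values of $\eta$, so they cannot share an estimate. They can, however, share a group of labels from which each selects its own subsample. We call this group a *pocket*.

> **Subroutine** Pocket$(x,g,j)$
>
> 1. Let $\hat r$ be the distance from $x$ to its $\lceil Nm_{g,j}/2\rceil$-th nearest neighbor among the $U_i$.
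> 2. If $m_{g,j}<N^{-1/2}$ or $\hat r=0$, return "none".
> 3. Let $h$ be the largest integer power of $2$ with $h\le\hat r/(5\ell)$.
> 4. Let $\bar x$ be a point of $(h/\sqrt d)\mathbb Z^d$ nearest to $x$, with ties broken by a fixed rule.
> 5. Call $i$ *eligible* if $|X_i-\bar x|\le h(E_i+1)$.
> 6. Return the first $k_j$ eligible indices, or "none" if there are fewer.

The pocket depends on $x$ only through $(\bar x,h)$, and $|x-\bar x|\le h/2$. If $x$ has a pocket, let $\hat\eta_{g,j}(x)$ be the mean of $Y_i$ over those $i$ in the pocket with $|X_i-x|\le hE_i$. An empty mean is zero.

### 4.2. Requesting Labels and Classifying

> **Algorithm** SharedPockets$(n)$
>
> For each guess $g$, declare all seeds open, and for $j=1,\dots,\ell$:
>
> 1. Close every open seed that has no pocket at $(g,j)$.
> 2. If the open seeds have more than $n/(\ell^3k_j)$ distinct pockets, go to the next guess.
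> 3. Request all labels in those pockets.
> 4. Close every open seed $x$ with $|\hat\eta_{g,j}(x)|>2t_j$.

There are $\ell^3$ pairs $(g,j)$, so at most $n$ labels are requested.

Call a pair $(g,j)$ *decisive* for a point $x$ if $x$ has a pocket there, all labels in it were requested, and $|\hat\eta_{g,j}(x)|>2t_j$. The output is $\hat f(x)=\operatorname{sign}\hat\eta_{g,j}(x)$, for the decisive pair with the largest $g$ and then the smallest $j$. If no pair is decisive, set $\hat f(x)=1$.

## 5. Analysis

From now on write $p=d/\beta$.

**Theorem 2.** *For every $d$ and $\xi$ there is a constant $C_1$ with the following property. Let $q\ge p-\gamma$ and $q>d-1$, and put $\chi=pq/(q+\gamma)$. There is $C_2=C_2(d,\xi,q)$ such that, for all $n\ge2$, $u\ge C_1n^{C_1}$ and $P\in\mathcal P(\xi)$, the output of SharedPockets satisfies*

$$\mathbb E\,\mathcal E(\hat f;P)\le C_2\left(\frac{\ln^{C_2}u}{n}\right)^{\frac{1+\gamma}{2+\chi}}.$$

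The inequality $\beta<\beta_*$ is equivalent to $p-\gamma>d-1$. In that case take $q=p-\gamma$, and otherwise let $q$ decrease to $d-1$. This gives the upper bounds of Theorem 1.

Below, $C$ and $c$ denote positive constants that depend only on $d$, $\xi$ and $q$. Their values may change from line to line.

### 5.1. Counting the Places Where Cancellation Occurs

This subsection does not use (3).

**Lemma 3.** *Assume (1). Let $x\in S$ and $s>0$, and let $\ell\ge1$ be an integer with $\mu(B(x,s/2))\ge2^{-\ell}$. Put*

$$w=\frac s{8\ell},\qquad \omega=\sup_{S\cap B(x,s)}|\eta|,\qquad \tau=L\,\mu(B(x,s))^{1/p}.$$

*There is a smooth function $F$ on $B(x,w)$ such that $|F-\eta|\le\tau$ on $S\cap B(x,w)$. Its partial derivatives of order $k$ are bounded by $C_{d,k}\,\omega w^{-k}$, for every $k\ge0$.*

*Proof.* The balls about $x$ of radii $s/2+4wi$, for $0\le i\le\ell$, have masses in $[2^{-\ell},1]$. Hence one of these radii, $\rho\le s-4w$, satisfies

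$$\mu(B(x,\rho+4w))\le2\mu(B(x,\rho)).$$

Fix a smooth nonincreasing $\psi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[3,\infty)$. Let $\phi(z)=\psi((|z|-\rho)/w)$ and

$$F(y)=\frac{\int\phi(z-y)\eta(z)\,\mu(dz)}{\int\phi(z-y)\,\mu(dz)}.$$

For $y\in B(x,w)$, the function $\phi(\cdot-y)$ equals $1$ on $B(x,\rho)$. It is a mixture of indicators of balls centered at $y$ and contained in $B(x,\rho+4w)\subseteq B(x,s)$. If also $y\in S$, then $F(y)$ is a weighted mean of the corresponding averages $\bar\eta(y,\cdot)$, so (1) gives $|F(y)-\eta(y)|\le\tau$.

Put $m=\mu(B(x,\rho))$. The denominator is at least $m$. Since $\rho\ge w$, the derivatives of $\phi$ of order $k$ are at most $C_{d,k}w^{-k}$. Those of the denominator and numerator are therefore at most $2mC_{d,k}w^{-k}$ and $2m\omega C_{d,k}w^{-k}$, respectively. The quotient rule finishes the proof. □

We also use a theorem of Wongkew [15]. If $Z$ is the part, inside a ball of radius $R$, of the zero set of a nonzero polynomial of degree at most $k$ on $\mathbb R^d$, then the $s$-neighborhood of $Z$ has volume at most $C_{d,k}\,sR^{d-1}$ for $s\le R$.

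**Proposition 4.** *Assume (1) and (2), and let $q\ge p-\gamma$ and $q>d-1$. Let $r>0$, let $\ell\ge2$ be an integer, and let $v\ge2^{-\ell}$. Suppose the points of $\Gamma\subseteq S$ are more than $2r$ apart, and each $x\in\Gamma$ satisfies*

$$\mu(B(x,r))\ge2^{-\ell},\qquad|\eta(x)|\le v/4,\qquad\sup_{S\cap B(x,r)}|\eta|>v.$$

*Then $|\Gamma|\le C\ell^Cv^{-q}$.*

*Proof.* The set $\Gamma$ is finite, since its balls are disjoint and have mass at least $2^{-\ell}$. Choose an integer $A\ge2$ with

$$\Big(d-1+\frac1A\Big)\frac A{A-1}+\frac2A\le q.\tag{5}$$

Let $\lambda=(C_*\ell)^A$, where $C_*$ is sufficiently large in terms of $A$ and $d$. Put $s_j=\lambda^jr$. For $x\in\Gamma$ define

$$\omega_j=\sup_{S\cap B(x,s_j)}|\eta|,\qquad\tau_j=L\,\mu(B(x,s_j))^{1/p}.$$

Let $J$ be the least $j\ge0$ with $\omega_j\le\lambda^{A+1}\tau_j$. It exists because $\tau_j\to L\ge1$. Let $H=\lceil\log_\lambda(\omega_J/v)\rceil$, so that $1\le H\le\ell$.

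*Step 1: below scale $J$, the suprema grow almost linearly.* Let $1\le j<J$. Lemma 3 with $s=s_j$, together with its bound on $\nabla F$, gives

$$\omega_{j-1}\le|\eta(x)|+C_d\,\ell\,\omega_j/\lambda+2\tau_j.$$

Here $|\eta(x)|\le\omega_{j-1}/4$ and $\tau_j<\lambda^{-A-1}\omega_j$. For large $C_*$ it follows that $\omega_j\ge\lambda^{1-1/A}\omega_{j-1}$. Since $\omega_0>v$,

$$J\le1+\frac A{A-1}H.\tag{6}$$

Call $j\in\{0,\dots,J-1\}$ *regular* for $x$ if $j+2<J$ and $\omega_{j+2}\le\lambda^A\omega_j$. The nonnegative numbers $\log_\lambda(\omega_{j+2}/\omega_j)$, for $0\le j\le J-2$, have sum at most $2H$. So at most $2+2H/A$ indices are irregular.

Partition $\Gamma$ into classes according to $J$, $H$ and the set of regular indices. Fix a class, and put $W=v\lambda^H$. Its points have $W/\lambda<\omega_J\le W$. In particular, $W\le\lambda$.

*Step 2: covering at scale $J$.* Take a maximal subset of the class whose points are more than $2s_J$ apart. The balls of radius $s_J$ about these points are disjoint. By the definition of $J$, each has mass at least $(W/(L\lambda^{A+2}))^p$. On each, $|\eta|\le W$ almost everywhere. By (2), the class can be covered by

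$$C\lambda^{(A+2)p}\,W^{\gamma-p}\tag{7}$$

balls of radius $s_J$.

*Step 3: descending one scale.* Let $0\le j<J$, and let $G$ be a nonempty part of the class contained in a ball of radius $s_{j+1}$. It can always be covered by $C'\lambda^d$ balls of radius $s_j$. We claim that $C'\lambda^{d-1}$ suffice if $j$ is regular, where $C'$ depends only on $A$ and $d$.

Choose $x_0\in G$ with the smallest value of $\omega_j$, and call this value $\omega$. Apply Lemma 3 at $x_0$ with $s=s_{j+2}$. Let $Q$ be the Taylor polynomial of $F$ at $x_0$ of degree $2A+1$. Regularity gives $\omega_{j+2}(x_0)\le\lambda^A\omega$ and $\tau_{j+2}(x_0)\le\omega/\lambda$. Also $3s_{j+1}/w=24\ell/\lambda\le\lambda^{-1/2}$. Hence, on $S\cap B(x_0,3s_{j+1})$,

$$|\eta-Q|\le\omega/\lambda+C_{d,A}\,\lambda^A\omega\,\lambda^{-(2A+2)/2}\le\omega/8.$$

Let $x\in G$. We have $|\eta(x)|\le v/4<\omega/4$. By the choice of $x_0$, some $z\in S\cap B(x,s_j)$ has $|\eta(z)|>3\omega/4$. Both points lie in $B(x_0,3s_{j+1})$, so

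$$|Q(x)|\le3\omega/8,\qquad|Q(z)|>5\omega/8.\tag{8}$$

The segment from $x$ to $z$ therefore meets the zero set of the nonzero polynomial $Q^2-\omega^2/4$.

Take a maximal $s_j$-separated subset of $G$. The open balls of radius $s_j/2$ about its points are disjoint. They lie within $2s_j$ of the part of this zero set inside $B(x_0,3s_{j+1})$. Wongkew's theorem proves the claim.

*Step 4: counting.* Start from (7) and apply Step 3 for $j=J-1,\dots,0$. A ball of radius $s_0=r$ contains at most one point of $\Gamma$. For given $(J,H)$ there are at most $2^J$ classes, and together they contain at most

$$C\lambda^{(A+2)p}\,W^{\gamma-p}\,(2C'\lambda^{d-1})^J\,\lambda^{2+2H/A}$$

points. Choose $C_*\ge2C'$, so that $2C'\le\lambda^{1/A}$. By (5) and (6), the last display is at most

$$C\lambda^CW^{\gamma-p}\lambda^{qH}=C\lambda^CW^{q+\gamma-p}v^{-q}\le C\lambda^Cv^{-q}.$$

The last step uses $W\le\lambda$ and $q+\gamma-p\ge0$. There are $O(\ell^2)$ pairs $(J,H)$, and $\lambda$ is polynomial in $\ell$. □

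### 5.2. Proof of Theorem 2

Return to $\ell=\lceil\log_2N\rceil$. By enlarging $C_1$, we may assume that $N$ is large. In particular, $\ell\ge\max\{2L,p\}$.

**Lemma 5.** *Fix $x\in S$, a guess $g\ge p$, and a tier $j$ with $m=m_{g,j}\ge N^{-1/2}$. With probability at least $1-CN^{-4}$, both of the following hold.*

*(a) $\mu(B(x,s))\le m$ for every $s<\hat r$, and $\mu(B(x,\hat r))\ge m/4$.*

*(b) If $x$ has a pocket at $(g,j)$, then $|\hat\eta_{g,j}(x)-\eta(x)|\le2t_j$.*

*Proof.* Let $r_a$ be the least radius with $\mu(B(x,r_a))\ge a$. The closed ball of radius $r_m$ has mass at least $m$, and the open ball of radius $r_{m/4}$ has mass at most $m/4$. By Chernoff's bounds, $r_{m/4}\le\hat r\le r_m$ except with probability $2e^{-\sqrt N/12}$. This gives (a).

Condition on the $U_i$, and assume (a). Call $i$ *accepted* if $|X_i-x|\le hE_i$. This has probability

$$\Phi=\int e^{-|z-x|/h}\mu(dz)=\int_0^\infty e^{-y}\mu(B(x,hy))\,dy.$$

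Accepted indices are eligible, and an index is eligible with probability at most $e^2\Phi$. If $\Phi<N^{-5}$, a pocket exists with probability at most $e^2N^{-4}$. So assume $\Phi\ge N^{-5}$.

The conditional mean of an accepted label is

$$\Phi^{-1}\int_0^\infty e^{-y}\mu(B(x,hy))\,\bar\eta(x,hy)\,dy.$$

Split the integral at $y=5\ell$. By (1) and (a), this mean differs from $\eta(x)$ by at most

$$Lm^{1/p}+2e^{-5\ell}N^5\le Lt_j/\ell+2N^{-2}\le t_j.$$

Now condition on the set of eligible indices, and suppose it has at least $k_j$ elements. Each index in the pocket is accepted independently, with probability at least $e^{-2}$. Except with probability $e^{-10\ell}$, at least $10\ell4^j$ are accepted. Given which ones are accepted, their labels are independent with the mean above. By Hoeffding's inequality, their average is within $t_j$ of that mean except with probability $2e^{-5\ell}$. □

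Let $Z_0\sim\mu$ be an independent test point. Let $\mathcal G$ be the event on which:

- $Z_0,\dots,Z_N$ lie in $S$ and satisfy (a) and (b) at every pair covered by Lemma 5;
- all the $Z_i$ and $U_i$ lie in $B(0,N^{3/\sigma})$.

A union bound and (3) give $\mathbb P(\mathcal G^c)\le C/N$. The event $\mathcal G$ is symmetric in $Z_0,\dots,Z_N$.

Let $g_*$ be the smallest guess that is at least $p$, and write $m_j=m_{g_*,j}$. Since $t_j/\ell\ge4^{-\ell}$,

$$m_j\ge(t_j/\ell)^p/4.\tag{9}$$

Say that $x$ *reaches* tier $j$ if it has a pocket at $(g_*,i)$ for all $i\le j$, and $|\hat\eta_{g_*,i}(x)|\le2t_i$ for all $i<j$. This definition, like that of $\mathcal G$, uses the labels whether or not they are requested.

**Lemma 6.** *On $\mathcal G$, those of $Z_0,\dots,Z_N$ that reach tier $j$ have at most $C\ell^Ct_j^{-\chi}$ distinct pockets at $(g_*,j)$.*

*Proof.* Each such point $x$ has $|\eta(x)|\le8t_j$. This is trivial for $j=1$, and otherwise follows from (b) at tier $j-1$. By (a) and (3),

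$$(4M\sqrt N)^{-1/\sigma}\le\hat r\le2N^{3/\sigma},$$

so at most $C\ell$ values of $h$ occur.

Fix one value of $h$ and put $r=10\ell h$. The points with this value have $\hat r<r$, and hence $\mu(B(x,r))\ge m_j/4\ge2^{-\ell}$. Take a maximal subset of them whose points are more than $2r$ apart. Let $v=32\,t_j^{p/(q+\gamma)}$, which is at least $32t_j$.

By (2), at most $4Kv^\gamma/m_j$ points of the subset have $\sup_{S\cap B(x,r)}|\eta|\le v$. By Proposition 4, there are at most $C\ell^Cv^{-q}$ others. By (9), both bounds are at most $C\ell^Ct_j^{-\chi}$.

Every grid point $\bar x$ in use is within $2r+h$ of the subset. A ball of that radius contains at most $C\ell^d$ grid points. □

*Proof of Theorem 2.* By Lemma 6, there is a constant $C_3\ge150$ such that, on $\mathcal G$, the guess $g_*$ completes every tier with

$$C_3\ell^{C_3}t_j^{-2-\chi}\le n.$$

We also take $C_3$ large enough that the bound of Lemma 6 is at most $n$ at these tiers. If there is no such tier, the theorem is trivial.

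Otherwise, let $j_*$ be the largest integer satisfying this inequality. Then $t_{j_*}\ge n^{-1/2}$ and $k_{j_*}\le n$. For $C_1$ large, this gives $j_*\le\ell$ and, by (9), $m_{j_*}\ge N^{-1/2}$. On $\mathcal G$, the algorithm requests the pocket of every seed that reaches a tier $j\le j_*$. Two further events must be excluded.

*The test point has no pocket at some tier $j\le j_*$.* On $\mathcal G$, its bandwidths at these tiers are at least

$$h_0=\frac{(m_{j_*}/4M)^{1/\sigma}}{10\ell}.$$

Every $X_i$ within $h_0/2$ of $Z_0$ is then eligible. Put $R=n^{(1+\gamma)/\sigma}$, and partition $B(0,R)$ into at most $C(R/h_0)^d$ cells of diameter at most $h_0/2$. By exchangeability, $Z_0$ lies in a cell containing fewer than $n$ of the $X_i$ with probability at most $Cn(R/h_0)^d/(N+1)$. It lies outside $B(0,R)$ with probability at most $Mn^{-1-\gamma}$.

*The test point reaches a tier $j\le j_*$, but no seed reaching that tier shares its pocket.* On $\mathcal G$, at most $n$ of the points $Z_0,\dots,Z_N$ can be alone in this way at a given tier. By symmetry, the intersection of this event with $\mathcal G$ has probability at most $\ell n/(N+1)$.

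The ratio $R/h_0$ is bounded by a polynomial in $n\ell$ that does not depend on $q$. So for a suitable $C_1=C_1(d,\xi)$, the union of these two events and $\mathcal G^c$ has probability at most $Cn^{-1-\gamma}$.

Outside that union, either $|\eta(Z_0)|\le4t_{j_*}$ or some pair $(g_*,j)$ is decisive for $Z_0$. In the second case the classifier uses a guess $g\ge g_*\ge p$, and (b) shows that its sign is correct. Therefore

$$\mathbb E\,\mathcal E(\hat f;P)\le K(4t_{j_*})^{1+\gamma}+Cn^{-1-\gamma}.$$

Maximality of $j_*$ gives $t_{j_*}\le2(C_3\ell^{C_3}/n)^{1/(2+\chi)}$. □

**Remark.** Suppose that the pointwise condition (4) also holds, and that $\gamma\le p$. In Lemma 6 we then have $|\eta|\le9t_j$ on the disjoint balls $B(x,\hat r)$, so (2) bounds their number by $4K(9t_j)^\gamma/m_j$. The same algorithm thus attains $\chi=p-\gamma$, which is the Hölder rate. The slower rate in Theorem 1 is due to averaging.

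### 5.3. Lower-Dimensional Supports

**Theorem 7.** *Let $V\subseteq\mathbb R^D$ be a closed semialgebraic set of dimension $d\ge1$. Run the algorithm in $\mathbb R^D$. Theorem 2 holds for the distributions with $S\subseteq V$ that satisfy (1)–(3), with the same $p=d/\beta$ and the same conditions on $q$. The constants now also depend on $V$.*

*Proof.* Outside Proposition 4, the ambient dimension affects only $C_1$ and $C_2$. In that proposition we use two facts.

First, a semialgebraic set of dimension at most $d-1$ inside a ball of radius $R$ can be covered by $C(R/s)^{d-1}$ balls of radius $s\le R$. Here $C$ depends only on $D$ and on the number and degrees of the defining polynomials [16, Chapter 5].

Second, let $\mathcal D_x$ be the set of local minimum values of $z\mapsto|z-x|$ on $V$. It is countable, as each such value is the minimum over some member of a countable base. The sets $\mathcal D_x$ form a semialgebraic family, so they are finite and of uniformly bounded size.

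Declare $j$ irregular for $x$ also when $\mathcal D_x$ meets $(\lambda^{-A}s_j,s_j]$. This adds at most $CA$ irregular indices. An irregular step now costs $C'\lambda^D$ balls, so we replace the term $2/A$ in (5) by $2D/A$.

At a regular step, take $x$ and $z$ as in (8). Let $x'$ be a point nearest to $x$ in the connected component of $V\cap B(x,s_j)$ containing $z$. Then $|x'-x|\in\mathcal D_x$, so $|x'-x|\le\lambda^{-A}s_j$. Lemma 3 gives $|\nabla Q|\le C_{D,A}\,\ell\lambda^A\omega/s_{j+2}$ on $B(x_0,3s_{j+1})$. Hence $|Q(x')|\le\omega/2$.

The component therefore meets $V\cap\{Q^2=b^2\}$ for every $b\in(\omega/2,5\omega/8)$. For all but finitely many $b$, this set has dimension at most $d-1$. Fix one such $b$ for all of $G$. The first fact gives the bound $C'\lambda^{d-1}$ in Step 3, and Step 4 proceeds as before. □

## 6. Lower Bounds

Throughout this section the hypotheses of Theorem 1 hold, so $p\ge d$ and $p>\gamma$. We begin with a standard form of Assouad's lemma.

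**Lemma 8.** *Let $P_\zeta$, $\zeta\in\{-1,1\}^I$, have a common marginal $\mu$. Let $\Omega_1,\dots,\Omega_I$ be disjoint sets on which $|\eta_\zeta|\le1/2$. Suppose that flipping $\zeta_i$ changes $\eta_\zeta$ only on $\Omega_i$, and by at most $2\Delta$. Suppose also that $\eta_\zeta=\zeta_i\Delta$ on a set $D_i\subseteq\Omega_i$, and that the $D_i$ have equal masses.*

*If an algorithm requests, in expectation under every $P_\zeta$, at most $I/(12\Delta^2)$ labels in $\bigcup_i\Omega_i$, then its worst-case expected excess risk is at least $\frac14\Delta\,\mu(\bigcup_iD_i)$.*

*Proof.* Consider the law of the pool, the internal randomness and the observed labels. By the chain rule, the Kullback–Leibler divergence caused by flipping $\zeta_i$ is at most $6\Delta^2$ times the expected number of requests in $\Omega_i$. Its average over $i$ and $\zeta$ is at most $1/2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$. So the expected misclassified fraction of $D_i$, averaged over $i$ and $\zeta$, is at least $1/4$. □

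The next lemma lets us work with measures of small total mass and with a large smoothness constant.

**Lemma 9.** *Let $\Lambda\ge4$. Let $\nu$ be a measure on $[0,1]^d$ with total mass $|\nu|\le1$ and with $\nu(B(x,s))\le2s$ for all $x$ and $s$. Suppose that the pair $(\nu,f)$ satisfies (1) and (2) with both constants equal to $\Lambda$, and that $|f|\le\min\{2,\Lambda|\nu|^{1/p}\}$. Put*

$$\kappa=\Lambda^{-(1+\gamma)/(1-\gamma/p)},\qquad a=\kappa^{1/p}/\Lambda.$$

*Then some $P\in\mathcal P(\xi)$ has $\mu=\kappa\nu$ and $\eta=af$ on $[0,1]^d$. Its remaining mass is uniform on $[3,4]^d$, where $\eta$ does not depend on $f$.*

*Proof.* Let $z_0=(3,\dots,3)$, and set $\eta(z)=\|z-z_0\|_\infty^\beta$ on $[3,4]^d$. Since $\kappa\le1/4$, this cube has mass at least $1/2$. Condition (3) holds with $M=4\sqrt d$. For $t\le1$,

$$\mu(|\eta|\le t)\le\kappa\Lambda(t/a)^\gamma+t^p\le2t^\gamma.$$

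We check (1) for a ball $B$ centered at $x\in S$. If $B$ meets both cubes, it contains the one in which it is centered.

Suppose $x\in[3,4]^d$. If $B$ misses the first cube, Hölder continuity gives (1) with constant $2\sqrt d$. Otherwise $\mu(B)\ge1/2$, and constant $4$ suffices.

Suppose $x\in[0,1]^d$. The average of $\eta$ over $B\cap[0,1]^d$ is within $\mu(B)^{1/p}$ of $\eta(x)$, by the choice of $a$. If $B$ also contains a point $z\in[3,4]^d$, then $|\eta(x)|\le(\kappa|\nu|)^{1/p}\le\mu(B)^{1/p}$.

Put $y=\|z-z_0\|_\infty$. We have $|z-x|^2-|z_0-x|^2\ge4y$, whereas the same difference is at most $7y/2$ for every point of $z_0+[0,y/(2d)]^d$. So $B$ contains this small cube, and $\eta(z)=y^\beta\le4d\,\mu(B)^{1/p}$. Thus (1) holds with constant $5d$. □

Since $a\le1/4$, we have $|\eta|\le1/2$ on $[0,1]^d$, as Lemma 8 requires.

### 6.1. The First Regime

The following construction is of the usual kind [2, 11]. For small $\delta$, place $I=\lfloor\delta^{\gamma-p}\rfloor$ closed cubes of volume $\delta^p$ in $[0,1]^d$, separated by more than their diameter. Let $\nu$ be Lebesgue measure on their union, and let $f_\zeta=\zeta_i\delta$ on the $i$-th cube.

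A ball centered in one cube and meeting another contains the first. Hence Lemma 9 applies with $\Lambda=4$. Lemma 8 with $\delta=cn^{-1/(2+p-\gamma)}$ gives

$$\mathcal R_n(\mathcal P(\xi))\ge c\,n^{-(1+\gamma)/(2+p-\gamma)}.\tag{10}$$

This is the lower bound of Theorem 1 for $\beta\le\beta_*$, and the marginals have densities bounded by $1$.

A passive learner sees at most $n\delta^\gamma$ labels in these cubes in expectation. Taking $\delta=cn^{-1/(2+p)}$ gives the passive lower bound quoted in Section 2.

### 6.2. The Second Regime

Now let $\beta>\beta_*$, so that $d-1+\gamma>p$. This forces $d\ge2$ and $\gamma>1$. The construction rests on the identity

$$\cosh(Ty)\big(\tanh(Ty)-\tanh(Ty_0)\big)=\frac{\sinh(T(y-y_0))}{\cosh(Ty_0)}.\tag{11}$$

The right side is odd in $y-y_0$. Under the weight $\cosh(Ty)$, the function $\tanh(Ty)$ therefore has the exact mean value property. It crosses zero steeply at the place where the weight is smallest.

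After a translation, work in $[0,1]^{d-1}\times[-\frac12,\frac12]$, and call the last coordinate the height. Let $1/r$ be a large multiple of $4$. Define $T$, $h$ and $\delta$ by

$$\cosh(T/2)=r^{1-\gamma},\qquad h(y)=r^{\gamma-1}\cosh(Ty),\qquad\delta=r^{(d-1+\gamma)/p}.$$

Then $T$ is of order $\ln(1/r)$. For small $r$ we have $4\le T\le1/r$ and $\delta\le r/8$. Note that $h(y')\le e^{T|y-y'|}h(y)$.

*Layers.* For each half-integer $k$ with $|kr|<1/2$, put a copy of $[0,1]^{d-1}$ at height $y_k=kr$. Give it mass $w_k=rh(y_k)/4$ per unit area, and set $f_0=\tanh(Ty_k)$ on it.

*Plates.* Divide $[0,1]^{d-1}$ into $I=(4r)^{-(d-1)}$ cells of side $4r$. In the middle of cell $i$, at height $0$, put a $(d-1)$-dimensional cube $D_i$ of side $r$. Give it mass $w_*=\delta^\gamma$ per unit area, and set $f_0=0$ on it.

*Signs.* Let $\varphi_i$ be a $[0,1]$-valued, $2/r$-Lipschitz function of the first $d-1$ coordinates. Let it vanish outside cell $i$ and equal $1$ on the concentric cube of side $3r$. Put

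$$f_\zeta=f_0+\delta\sum_i\zeta_i\varphi_i.$$

This defines the *flat* measure $\nu$. For $d\ge3$ we also use a *thick* version. There each layer or plate is replaced by a slab centered at the same height, of thickness $w_k$ or $w_*$, carrying Lebesgue measure and the same value of $f_0$.

In both versions, distinct pieces are more than $r/4$ apart. Also $|\nu|\le1$ and $\nu(B(x,s))\le2s$.

**Lemma 10.** *The flat version for $d\ge2$, and the thick version for $d\ge3$, satisfy the hypotheses of Lemma 9 with $\Lambda=CT^C$, for every $\zeta$.*

*Proof.* Write $\lesssim$ and $\gtrsim$ for inequalities up to a factor $CT^C$.

*The noise condition.* The plates have total mass at most $\delta^\gamma$, and $|f_\zeta|=\delta$ on them. On layer $k$,

$$|f_\zeta|\ge\tanh|y_k|-\delta\ge|y_k|/2\ge r/4.$$

Suppose that this layer meets $\{|f_\zeta|\le t\}$ for some $t\le1/4$. Then $r\le4t$, $|y_k|\le2t$ and $\tanh(T|y_k|)\le1/2$. The last inequality gives $w_k\le r^\gamma$. There are at most $8t/r$ such layers, so their mass is at most $8tr^{\gamma-1}\le Ct^\gamma$. The case $t>1/4$ is trivial.

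*The mass of a ball.* Let $B=B(x,s)$, with $x$ in a piece centered at height $y_0$. We may assume $s\le\sqrt d$ and, by symmetry, $y_0\ge0$. Until the last part of the proof, exclude the case in which $x$ is in a plate and $s\le r$. With $h^*=h(\min\{y_0+s,1/2\})$, we claim that

$$\nu(B)\gtrsim s^dh^*.\tag{12}$$

If $s\le4r$, a single layer supplies this mass. It is the layer containing $x$, or layer $1/2$ if $x$ is in a plate.

If $s>4r$, put $s'=\min\{s/4,1/T\}\ge r$. At least $s'/(2r)$ layers are centered between $s'$ and $2s'$ below the height $\min\{y_0+s,1/2\}$. Each has $w_k\ge crh^*$. Each meets $B$ in horizontal sections of area at least $c(s')^{d-1}$. Since $s'\gtrsim s$, (12) follows.

In particular $|\nu|\gtrsim1$, which gives the required bound on $|f_\zeta|$. Moreover, $h^*\ge r^{\gamma-1}$ and $\beta\le1$ imply

$$\nu(B)^{1/p}\gtrsim\delta(s/r)^\beta\ge\delta\min\{1,s/r\}.\tag{13}$$

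The oscillation of $f_\zeta-f_0$ on $B$ is at most $C\delta\min\{1,s/r\}$. It therefore remains to verify (1) for $f_0$. We may assume $s>r/4$, since otherwise $B$ meets only one piece.

*Balls near the top.* Suppose $y_0+s+r>1/2$. Then $h^*\ge1/e$, and (12) gives $\nu(B)^{1/p}\gtrsim s$. This suffices, because $|f_0-f_0(x)|\le2Ts$ on $B$. From now on assume $y_0+s+r\le1/2$.

*The contribution of the plates.* It is zero if $y_0=0$. Otherwise, consider the layers with $0<y_k\le y_0$. There are at least $y_0/r$ of them, and each has $w_k\ge r^\gamma/4$. Their sections in $B$ are at least as large as those of the plates together. So the plates contribute at most

$$Ty_0\cdot\frac{4r\,\delta^\gamma}{y_0\,r^\gamma}\le4T\delta$$

in absolute value to the average of $f_0-f_0(x)$. This is acceptable by (13).

*The contribution of the layers.* Let $\Psi(y)$ be the area of the horizontal section of $B$ over $[0,1]^{d-1}$, at vertical displacement $y$ from $x$. This function is even. The heights $y_k$ within distance $s+r$ of $y_0$ are symmetric about $y_0$. So (11) gives

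$$\sum_kw_k\big(\tanh(Ty_k)-\tanh(Ty_0)\big)\Psi(y_k-y_0)=0.\tag{14}$$

In the flat version, the left side is exactly the integral of $f_0-f_0(x)$ over the part of the layers in $B$.

In the thick version, $\Psi(y_k-y_0)$ is replaced by an average of $\Psi$ over arguments within $Crh^*$ of $y_k-y_0$. Since $d\ge3$, the function $(s^2-y^2)_+^{(d-1)/2}$ is $Cs^{d-2}$-Lipschitz, and hence so is $\Psi$. At most $Cs/r$ layers are involved. Each has $w_k\le Crh^*$ and $|f_0-f_0(x)|\lesssim s$.

By (14), the integral is thus $\lesssim s^dr(h^*)^2$ in absolute value. Dividing by $\nu(B)$ and using (12), the contribution to the average is

$$\lesssim rh^*\lesssim(s^dh^*)^{1/d}\lesssim\nu(B)^{1/d}\le\nu(B)^{1/p}.$$

*Small balls centered in a plate.* Now let $x\in D_i$ and $s\le r$. Then $f_\zeta-f_0$ is constant on $B$, and $B$ can meet only $D_i$ and the layers $\pm1/2$. In the flat version the two layers cancel exactly.

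In the thick version, suppose $B$ meets one of these layers in positive mass, so that $s>r/4$. Let $\rho\le r$ be the largest radius of a section of $B$ in the two layers. Put $\varepsilon=\min\{w_{1/2},\rho^2/r\}$.

The two layer masses are integrals of $\Psi$ over intervals of length $w_{1/2}$ that are shifted from each other by at most $w_*$. On these intervals $\Psi\le C\rho^{d-1}$, and $\Psi$ is $Cr^{d-2}$-Lipschitz. Since $d\ge3$, the masses differ by at most

$$Cw_*\min\{\rho^{d-1},\,w_{1/2}r^{d-2}\}\le Cw_*r^{d-2}\varepsilon.$$

The plate gives $\nu(B)\ge cw_*r^{d-1}$, and $f_0=\pm\tanh(Tr/2)$ on the two layers. The error in (1) is therefore at most $CT\varepsilon$.

In the nearer layer, the sections of $B$ have radius at least $\rho/2$ to a depth of $\varepsilon/4$. Hence $\nu(B)\ge c\rho^{d-1}\varepsilon\ge c\varepsilon^d$, and so $T\varepsilon\lesssim\nu(B)^{1/d}\le\nu(B)^{1/p}$. □

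*Proof of Theorem 1.* Theorem 2 gives the upper bounds, and (10) gives the lower bound for $\beta\le\beta_*$.

For $\beta>\beta_*$, put $\chi=p(d-1)/(d-1+\gamma)$, so that $I=4^{-(d-1)}\delta^{-\chi}$. Choose the largest admissible $r$ with $n\le I/(12\delta^2)$. Then $\delta$ is of order $n^{-1/(2+\chi)}$.

Lemmas 9 and 10 produce distributions $P_\zeta\in\mathcal P(\xi)$ with a common marginal, and with $a,\kappa\ge c(\ln n)^{-C}$. Apply Lemma 8 with $\Delta=a\delta$, taking $\Omega_i$ to be the column over the interior of cell $i$. This gives

$$\mathcal R_n(\mathcal P(\xi))\ge c\,a\kappa\,\delta^{1+\gamma}\ge c\,(\ln n)^{-C}\,n^{-\theta}.$$

For $d\ge3$, the thick version gives marginals with densities bounded by $1$ and supported in $[0,4]^d$. □
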